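# A randomized variable metric method without a bundle for convex minimization in a subquadratic number of evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized variable metric method is described for minimizing an arbitrary finite convex function of $N$ variables from its values and subgradients, given a ball containing a minimizer and a bound on the variation of the function on that ball. The method stores one matrix and a fixed number of vectors. It changes the matrix by scaling and rank one corrections, and it solves no quadratic programs. For every $\delta>0$ there is $\kappa>0$ such that, for large $N$ and $\ln(1/\varepsilon)\le N^{\kappa}$, it reaches relative accuracy $\varepsilon\le1/2$ with high probability in $O(N^{31/16+\delta}\ln(1/\varepsilon))$ evaluations. The bound $O(N^2\ln(1/\varepsilon))$ of the ellipsoid method can therefore be improved by a power of $N$ without keeping a bundle.

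**Keywords.** Nonsmooth minimization, convex minimization, variable metric methods, aggregation, ellipsoid method, complexity

## 1 Introduction

We consider the minimization of a convex function $f:\mathcal R^N\to\mathcal R$. One *evaluation* at $x$ returns $f(x)$ and a subgradient, chosen by an arbitrary but fixed measurable rule. We are given $x_1$, $\varrho>0$ and $V>0$ such that the ball $|x-x_1|\le\varrho$ contains a minimizer $x^*$ and $|f(x)-f(x_1)|\le V$ on this ball. Put $f^*=f(x^*)$.

Lukšan and Vlček 1998 replaced the quadratic program of bundle methods by a variable metric (VM) matrix and an aggregation of three subgradients. They proved global convergence. In their experiments, where a bundle served only for stepsize selection and scaling, the number of evaluations was close to that of a bundle method. This leads to a quantitative question. How few evaluations suffice when the past is represented only by a metric and a few aggregate vectors?

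The classical bound is $O(N^2\ln(1/\varepsilon))$ for accuracy $\varepsilon V$. It is attained by the ellipsoid method (Yudin and Nemirovski 1976, Shor 1977). The refinements surveyed in Bland, Goldfarb and Todd 1981, and the subgradient ellipsoid method of Rodomanov and Nesterov 2023, retain the factor $N^2$ at high accuracy. The $r$-algorithm (Shor 1985) and the BFGS method are often faster in practice, but they have no such general guarantee (see Guo and Lewis 2018, Xie 2026).

The optimal order $N\ln(1/\varepsilon)$ is reached, up to a logarithm of $N$, by cutting plane methods (Vaidya 1996, Lee, Sidford and Wong 2015, Jiang et al. 2020, Obozov and Gasnikov 2026). All of them keep on the order of $N$ individual cuts. Memory lower bounds (Menart, Nikolov and Shamir 2026) do not decide the question, since a VM matrix already occupies quadratic memory.

We show that the exponent 2 can be lowered without a bundle. Theorem 1 gives the exponent $31/16+\delta$, with high probability, for large $N$ and $\ln(1/\varepsilon)\le N^\kappa$. No smoothness, growth or polyhedral structure of $f$ is assumed. We know of no earlier subquadratic bound for a method of this kind that covers all convex functions. The result is asymptotic, and it does not improve on methods that store order $N$ cuts.

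Several ingredients are borrowed.

- Replacing a function by a gauge computed by line search follows Renegar 2016.
- Adapting a Gaussian distribution by multiplicative gradient steps is the idea of natural evolution strategies (Glasmachers et al. 2010).
- Nearby Gaussian smoothings are compared through density ratios in Carmon et al. 2023.
- Our aggregation is a velocity jump process of the kind used in sampling (Bouchard-Côté, Vollmer and Doucet 2018, Bierkens, Fearnhead and Roberts 2019, Monmarché, Rousset and Zitt 2023). We analyze it by time reversal, as in Crooks 1999, and need no mixing estimate.

Section 2 describes the method and Section 3 proves the complexity bound. Section 4 discusses storage, arithmetic and limitations.

## 2 Derivation of the method

Put $n=N+1$. Let $\mathcal K\subset\mathcal R^n$ be the epigraph of $f$, let $e$ be the last unit vector, and let $z^*=(x^*,f^*)$. The letter $\xi$ denotes a standard Gaussian vector, drawn afresh whenever the method uses it.

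The method keeps a basic point $c\in\operatorname{int}\mathcal K$, a nonsingular matrix $W$ and an estimate $\Gamma$ of $e^Tc-f^*$. The VM matrix is $H=WW^T$. The function $f$ enters through the gauge
$$p(y)=\inf\{r>0\mid c+y/r\in\mathcal K\}.$$

Doubling and bisection give $r_-\le p(y)\le r_+\le r_-+n^{-300}$ in $O(\ln(n+p(y)))$ evaluations, where either $r_-=0$ or $c+y/r_-\notin\mathcal K$. In the first case put $g_p=0$. In the second case the subgradient at the outer point gives an inequality that is valid on $\mathcal K$ and violated at that point. Normalize it as $g_p^T(\,\cdot-c)\le1$. In both cases
$$g_p^Ty'\le p(y')\ \text{ for all }y',\qquad g_p^Ty\ge r_-.$$

We use two nonnegative convex functions,
$$F^d(y)=\max[\,p(y)+4e^Ty/\Gamma+1,\ p(y)/2\,],\qquad F^c(y)=\max[\,p(y),\ 32e^Ty/\Gamma\,].\tag{2.1}$$
To evaluate either one, we substitute $r_+$ for $p(y)$ and select the larger term. The vector $g(y)$ is the gradient of that term, with $g_p$ in place of $\nabla p$. It is the slope of an affine minorant whose error at $y$ is at most $n^{-300}$.

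Fix $0<\delta\le10^{-3}$ and a sufficiently small $\kappa>0$, depending on $\delta$. The parameters are
$$\begin{gathered}\omega=n^{-15/16},\quad\Lambda=n^{1/8+2\delta},\quad b=\lceil n^{5/8+2\delta}\rceil,\quad m=\lceil n^{21/16-\delta}\rceil,\quad R=n^{9/8+4\delta},\\ \theta=n^{-13/8-3\delta},\quad\Theta=n^{3/4},\quad Z=n^\kappa,\quad A=\ln n,\quad 1+\gamma=Z^{16/(bm)}.\end{gathered}\tag{2.2}$$

Trial points have the form $q+\sigma W\xi$, measured from $c$. The offset $q$ moves with velocity $Wv$. Apart from tiny random perturbations, $-W^{-T}v$ is a nonnegative combination of past subgradients. It plays the role of the aggregate subgradient.

The aggregation coefficients come from a jump kernel on the real line. For $0\le\rho<1$ let
$$K_\rho(a,da')=\frac{(a-a')_+}{1-\rho}\,\mathcal N(\rho a,1-\rho^2)(da').$$
We put $P=P_1+P_2+P_3$, where

- $P_1$ is $0.9K_0$ restricted to $a\le2A$, $a'\ge-A$;
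- $P_2$ is $0.1K_\rho$ with $\rho=1-A^{-2}$, restricted to $|a|\le A$;
- $P_3$ moves $a$ to $a-1$, at rate $2$ if $a>2A$, at rate $1/4$ if $a<-A$, and at rate $0$ otherwise.

Then $\bar P=\sup_aP(a,\mathcal R)=O(A)$.

**Procedure A** (aggregation for a function $F$, with mean duration $T$).

*Step 1: Perturbation.* Add $n^{-2}W\xi$ to $q$ and an independent $n^{-2}\xi$ to $v$. Draw an exponentially distributed duration with mean $T$.

*Step 2: Motion.* For this duration let $\dot q=Wv$. Perform Step 3 at the events of a Poisson process of intensity $7\bar P/\sqrt\theta$.

*Step 3: Aggregation.* Compute $h=W^Tg(q+\sigma W\xi)$. If $h\ne0$, put $a=v^Th/(|h|\sqrt\theta)$. With probability $\min[1,|h|P(a,\mathcal R)/(7\bar P)]$, draw $a'$ from the normalized measure $P(a,\cdot)$ and set $v=v-\sqrt\theta\,(a-a')h/|h|$.

**Procedure B** (a series of VM updates for a function $F$).

*Step 1: Reference value.* Let $\hat F$ be the average of $m$ independent values $F(q+\sigma W\xi)$. Set $j=1$.

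*Step 2: Secant pair.* Multiply $\sigma$ by $1+\gamma$. Draw one vector $\xi$ and compute
$$F_j=F(q+\sigma W\xi),\qquad u=\tfrac12W^T[g(q+\sigma W\xi)-g(q-\sigma W\xi)],\qquad w=\xi+\Lambda u.$$

*Step 3: Update.* Set
$$W=W(I-\omega uw^T),\qquad v=(I-\omega wu^T)v.\tag{2.3}$$

*Step 4: Test.* If $j=m$ or $\sum_{i\le j}(\hat F-F_i)\ge\Theta$, return. Otherwise increase $j$ by one and go to Step 2.

**Algorithm 1.**

*Step 0: Initiation.* Set $c=(x_1,f(x_1)+2V)$, $\Gamma=3V$ and $W=n^{-1/2}\operatorname{diag}(\varrho,\dots,\varrho,V)$.

*Step 1: Descent step.* Make at most $\lceil Z\rceil$ trials of the following kind. Set $q=v=0$, $\sigma=1$, run Procedure A for $F^d$ with $T=ZR$, and evaluate $F^d$ at $y=q+W\xi$. If the second term of $F^d$ is selected, add $y/(2r_++4)$ to $c$ and end the trials.

*Step 2: Scaling.* Divide $W$ by $2Z^2$. Set $q=v=0$, $\sigma=1$.

*Step 3: Null steps.* Repeat $b$ times: run Procedure A for $F^c$ with $T=R/b$, then Procedure B for $F^c$.

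*Step 4: New basic point.* Set $c=c+q$, $W=\sigma W/3$, $\Gamma=31\Gamma/32$, and go to Step 1.

An *iteration* consists of Steps 1–4. The algorithm stops with failure if an iteration would use more than $n^{31/16+6\delta}$ evaluations, if $c$ leaves $\operatorname{int}\mathcal K$, or if $W$ becomes singular.

The design can be explained as follows. The null steps enlarge the cloud of trial points, while (2.3) contracts it in the directions where it meets the boundary. We must make sure that the direction towards $z^*$ is not contracted as well. A bounded aggregate $v$ certifies this on average.

While $W$ is fixed, Procedure A raises the expected energy, defined in (3.3), by only $O(\theta n\ln n)$, although it uses far more than $n$ subgradients. This is the source of the saving. Its certificate refers to the old matrix, and the test in Procedure B ends a series before the certificate ceases to apply.

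In (2.3), the term $u\xi^T$ estimates the Hessian of the smoothed function. The term $\Lambda uu^T$ absorbs the noise of this estimate.

## 3 Global convergence and complexity of the method

Throughout, $n$ is sufficiently large in terms of $\delta$. We write $X\lesssim Y$ or $X=\tilde O(Y)$ if $|X|\le Z^KY$ for an absolute constant $K$. Only finitely many such constants occur, and none depends on $\kappa$. We choose $\kappa$ so that $Z^{K+2}\le n^{\delta/4}$ for all of them.

The symbols $\|\cdot\|$, $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ denote the spectral norm, the Frobenius norm and the trace inner product. We use Gaussian concentration for Lipschitz functions and the following two results.

*Gaussian polynomials* (see Janson 1997). A polynomial $Q$ of degree $d$ in a standard Gaussian vector satisfies $\|Q\|_{L^r}\le(r-1)^{d/2}\|Q\|_{L^2}$ for $r\ge2$.

*Matrix Freedman inequality* (Tropp 2011). Let $Y_j$ be a symmetric $n\times n$ matrix martingale with $Y_0=0$ and increments of norm at most $r$. Let $U_j$ be the sum of the conditional expectations of the squares of its first $j$ increments. Then
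$$\Pr\{\exists j:\lambda_{\max}(Y_j)\ge1,\ \|U_j\|\le s\}\le n\exp[-1/(2s+2r/3)].$$

**Lemma 1.** *Let $G$ be convex with Lipschitz constant $L\le7$, and put $B=\mathrm E[\nabla G(\xi)\xi^T]$. Then $B$ is symmetric positive semidefinite, $\|B\|_F\le L$, and*
$$\operatorname{Cov}\nabla G(\xi)\preceq2LB.\tag{3.1}$$
*If $h(y)$ is an $n^{-300}$-subgradient of $G$ at each $y$, then $\mathrm E|h(\xi)-\nabla G(\xi)|\le n^{-100}$.*

**Proof.** For the assertions on $B$ we may assume, by mollification, that $G$ is smooth. Integration by parts gives $B=\mathrm E\nabla^2G$, and Bessel's inequality gives $\|B\|_F\le L$.

Let $J_t(y)$ be the Jacobian of $y\mapsto\mathrm E\nabla G(e^{-t}y+\sqrt{1-e^{-2t}}\,\xi)$. It is positive semidefinite, its Gaussian mean is $e^{-t}B$, and integration by parts gives $\|J_t(y)\|\le Le^{-t}(1-e^{-2t})^{-1/2}$. The variance formula for the Ornstein–Uhlenbeck semigroup yields
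$$\operatorname{Var}(d^T\nabla G)=2\int_0^\infty\mathrm E|J_td|^2dt\le2L\,d^TBd\int_0^\infty\frac{e^{-2t}\,dt}{\sqrt{1-e^{-2t}}}=2L\,d^TBd.$$

Finally, for a unit vector $d$ and $t>0$, convexity gives
$$|d^T(h(y)-\nabla G(y))|\le[G(y+td)+G(y-td)-2G(y)+2n^{-300}]/t.$$
The Gaussian mean of the second difference is at most $Lt^2$. Take $t=n^{-150}$ and sum over the coordinate directions. □

We apply this lemma to $G(y)=F(q+\sigma Wy)/\sigma$ with $\sigma\ge1$.

Let $\varphi$ be the standard normal density. Put $r_1=\exp(-1)$ for $a>A$ and $r_1=1$ otherwise. Put $r_2=1$ and $r_3=\exp(1/2-a)$. Define backward kernels $Q_i$ by
$$\varphi(a)\,da\,P_i(a,da')=r_i(a)\,\varphi(a')\,da'\,Q_i(a',da).\tag{3.2}$$

**Lemma 2.** *Put $d_i(a)=Q_i(a,\mathcal R)-P_i(a,\mathcal R)+P_i(a,\mathcal R)\ln r_i(a)$ and $\lambda(a)=\int(a-a')P(a,da')$. For all $a$,*
$$a+\sum_{i=1}^3d_i(a)\le\exp(-A^2/4),\qquad\lambda_0\le\lambda(a)\le\lambda_1,$$
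*where $\lambda_0>0$ is an absolute constant and $\lambda_1=O(A^2)$.*

**Proof.** The adjoint of $K_\rho$ with respect to $\varphi$ is the kernel $K_\rho^*$ obtained by replacing $(a-a')_+$ with $(a'-a)_+$. Hence $K_\rho^*(a,\mathcal R)-K_\rho(a,\mathcal R)=-a$.

Let $-A\le a\le2A$. The restriction $a'\ge-A$ and the factor $r_1$ change the masses of $P_1$ and $Q_1$ only by Gaussian tail integrals beyond $A$. The restriction on the starting point can only decrease $Q_1$. Thus
$$d_1(a)\le-0.9a+\exp(-A^2/4)-1_{\{a>A\}}\,a/2.$$
Outside this interval $d_1=0$. There are four cases.

- If $|a|\le A$, then $d_2\le-0.1a$ and $d_3=0$.
- If $A<a\le2A$, then $d_2=0$ and $d_3\le2$.
- If $a>2A$, then $d_2=0$ and $d_3=1-2a$.
- If $a<-A$, then $d_2\le0.1K_\rho^*(a,\mathcal R)\le|a|/5$ and $d_3\le(|a|+1/2)/4$.

The first assertion follows in each case.

For $|a|\le A$, the contribution of $P_2$ to $\lambda$ is $0.1\,\mathrm E(a/A+\tau\xi_1)_+^2$ with $1\le\tau\le\sqrt2$. It lies between two positive constants. The contribution of $P_1$ is $O(A^2)$, and it is at least $1$ on $(A,2A]$. On the remaining intervals $P_3$ contributes $2$ or $1/4$. □

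Define the smoothed value and the energy by
$$\Phi=\mathrm E_\xi F(q+\sigma W\xi),\qquad\mathcal E=\Phi+|v|^2/2.\tag{3.3}$$

**Lemma 3.** *Let $F$ be one of the functions (2.1), let $y\mapsto F(Wy)$ have Lipschitz constant at most $7$, and let $\sigma\ge1$, $T\le n^2$. Mark the output of Procedure A by the subscript $+$. Then*
$$\mathrm E\,\mathcal E_+\le(1+n^{-5})\mathcal E+O(\theta n\ln n),\tag{3.4}$$
$$\mathrm E|W^{-1}(q_+-q)|\le T\,\mathrm E|v_+|+1/n,\qquad\mathrm E(v_+-v)=-T\,\mathrm E[\lambda(a)h].\tag{3.5}$$
*Here $h$ and $a$ are computed from a fresh sample at the output state, with $a=0$ if $h=0$.*

**Proof.** Let $s_t=(W^{-1}q_t,v_t)$ be the state, with $s_0$ taken after the perturbation. The duration $\tau$ is independent and exponential, so $\mathrm E\int_0^\tau\chi(s_t)dt=T\,\mathrm E\chi(s_\tau)$ for integrable $\chi$. The drift of $v$ is $-\mathrm E_\xi[\lambda(a)h]$. This proves (3.5).

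Now fix the duration $t$. Let $\mu$ be the density of $s_0$ and let $\nu$ be a positive probability density on $\mathcal R^{2n}$. Mark each jump by its sample $\xi$ and by the index $i$ of its kernel. Compare the marked path with a path generated backwards in time from $\nu$, using the reversed motion and the kernels $Q_i$ in place of $P_i$.

Free motion preserves Lebesgue measure. A jump changes $v$ along a line whose direction depends only on $q$ and $\xi$. By (3.2), a jump therefore contributes the factor
$$r_i(a)\varphi(a')/\varphi(a)=r_i(a)\exp(-\Delta\mathcal E/\theta)$$
to the ratio of the forward and backward path densities, where $\Delta\mathcal E$ is the jump of the energy. The logarithm of this ratio is
$$\ln\frac{\mu(s_0)}{\nu(s_t)}+\sum_{\rm jumps}\Big(\ln r_i-\frac{\Delta\mathcal E}{\theta}\Big)+\int_0^t\mathrm E_\xi\Big[\frac{|h|}{\sqrt\theta}\sum_i(Q_i-P_i)(a,\mathcal R)\Big]dt'.$$
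Its expectation is nonnegative by Jensen's inequality.

Between jumps, $\mathcal E/\theta$ changes at the rate $\mathrm E_\xi[|h|a/\sqrt\theta]$, up to an error of at most $n^{-100}|v|/\theta$ by Lemma 1. Replace the sum of the $\ln r_i$ by its compensator and apply Lemma 2. We obtain
$$\mathrm E[\mathcal E(s_t)-\mathcal E(s_0)]\le\theta\,\mathrm E\ln\frac{\mu(s_0)}{\nu(s_t)}+n^{-100}\int_0^t(1+\mathrm E|v_{t'}|)\,dt'.$$

We have $\ln\mu\le O(n\ln n)$ and $\mathrm E|v_t-v|\le1+7\lambda_1t$. Choose $\nu(s)$ proportional to $\exp(-|s-\bar s|/n^{10})$, where $\bar s=(W^{-1}q+tv,v)$. Then
$$-\mathrm E\ln\nu(s_t)\le O(n\ln n)+O(\lambda_1(1+t)^2/n^{10}).$$
The perturbation raises the expected energy by $O(n^{-3/2})$, which is less than $\theta n$. Averaging over $t$ and using $|v|\le1+\mathcal E$ gives (3.4). □

We call $(c,W,\Gamma)$ *admissible* if $c\in\operatorname{int}\mathcal K$ and
$$e^Tc-f^*\le\Gamma,\qquad\mathrm Ep(W\xi)\le1,\qquad|W^Te|\le\Gamma,\qquad|W^{-1}(z^*-c)|\le R.\tag{3.6}$$
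A nonnegative sublinear function with Gaussian mean $\mu$ has Lipschitz constant at most $3\mu$. Indeed, it dominates $(g^Ty)_+$ for each of its subgradients $g$, and this function has mean $|g|/\sqrt{2\pi}$.

**Lemma 4.** *Suppose an iteration starts from an admissible triple. With probability $1-O(1/Z)$, after Step 2 we have $c\in\operatorname{int}\mathcal K$ and*
$$e^Tc-f^*\le\tfrac{15}{16}\Gamma,\qquad\mathrm EF^c(W\xi)\le33Z^{-2},\qquad|W^{-1}(z^*-c)|\le Z^6R.\tag{3.7}$$

**Proof.** Lemma 3 applies to each trial, and the initial energy is at most $6$. Hence $\mathrm E|v_+|\le4$ and $\mathrm E|W^{-1}y|=O(ZR)$. By Markov's inequality, with probability $1-O(1/Z)$ all trials have $|W^{-1}y|\le Z^4R$. This gives the last inequality in (3.7).

If a trial succeeds, then $e^Ty\le-\Gamma(r_++2)/8$. The step $s=y/(2r_++4)$ therefore satisfies $e^Ts\le-\Gamma/16$ and $p(s)\le1/2$. The new basic point is interior, and its gauge is at most $2p$. Thus the middle inequality in (3.7) holds whether or not a step is taken.

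It remains to show that some trial is likely to succeed when $e^Tc-f^*\ge\Gamma/2$. Put $z=z^*-c$. Then $g^Tz\le-1$ when the first term of $F^d$ is selected, and $g^Tz\le1/2$ otherwise. Let $\pi$ be the success probability of one trial. Multiplying the identity in (3.5) by $W^{-1}z$ gives
$$4R\ge ZR\,[\lambda_0(1-\pi)-\lambda_1\pi].$$
Hence $\pi\ge\lambda_0/(4\lambda_1)$. All $\lceil Z\rceil$ independent trials fail with probability less than $1/Z$. □

We turn to Step 3, assuming (3.7). Write $F=F^c$ and $z=z^*-c$, and choose coordinates in which $W=I$ at the start of this step. Then $F$ is nonnegative, sublinear and $1$-Lipschitz, with $F(z)\le1$ and $|z|\le Z^6R$. Moreover $1\le\sigma\le Z^{16}$ throughout. Put
$$\zeta=W^{-1}z,\qquad\eta=W^{-1}q,\qquad\psi=\mathrm E_\xi[2-\nabla F(q+\sigma W\xi)^Tz].$$
The integrand of $\psi$ lies between $1$ and $n^2$.

Consider one update with $\|W\|\le2$ and $|\zeta|\le n^2$. After $\sigma$ has been increased, let $G(y)=F(q+\sigma Wy)/\sigma$ and let $B$ be as in Lemma 1. Call the sample $\xi$ *regular* if both computed gradients of $G$ have error at most $n^{-50}$ and
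$$|\xi|^2\le2n,\quad F(\pm W\xi)\le Z,\quad|B\xi|\le Z\|B\|_F,\quad|\xi^T\zeta|\le Z|\zeta|,\quad|\xi^T\eta|\le Z|\eta|.$$
Jensen's inequality gives $\mathrm EF(W\xi)\le2\mathrm EF(\xi)\le1$. By concentration and Lemma 1, a sample is irregular with probability $O(n^{-50})$.

In the analysis we set $u=0$ for irregular samples. This alters the run with probability $O(n^{-48})$. We also suppress errors of size $O(n^{-5})$ per update, taken relative to $|v|^2$ in estimates of $|v|^2$. There are fewer than $n^2$ updates, so these errors affect none of the bounds below.

The vector $u$ is, up to such errors, the odd part of $\nabla G(\xi)$. With $M=\mathrm E\,uu^T$, Lemma 1 therefore gives $\mathrm E\,u\xi^T=B$ and $M\preceq4B$. Define
$$D=\|B\|_F^2+\Lambda\langle B,M\rangle,\qquad\text{so that}\qquad D=O(\Lambda),\quad\|M\|_F^2\le4D/\Lambda.\tag{3.8}$$
We always have $|u|\le2$, and $|w|^2\le3n$ for regular samples.

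**Lemma 5.** *Let $\|W\|\le2$ and $|\zeta|\le n^2$. Mark by $+$ the values after Steps 2 and 3 of Procedure B, let $\sigma$ denote the increased radius, and take expectations conditionally on the past. Then*
$$-\sigma\omega\,u^TBw\le\Phi_+-\Phi\le\sigma\omega\big(\tfrac14\|B\|_F^2-u^TB\xi-\tfrac\Lambda2u^TBu\big)+\sigma\gamma^2n/\omega,\tag{3.9}$$
$$\mathrm E|v_+|^2\le|v|^2,\qquad v_+^T\zeta_+=v^T\zeta,\tag{3.10}$$
$$\mathrm E\psi_+\le\psi\,[1+\tilde O(\omega\sqrt{\Lambda D}+\omega^3n^{3/2}+\gamma\sqrt n)],\tag{3.11}$$
$$\begin{aligned}\mathrm E|\zeta_+|&\le[1+\tilde O(\omega^2\operatorname{Tr}M)]\,|\zeta|+\tilde O(\omega\Lambda\psi),\\ \mathrm E|\eta_+|&\le[1+\tilde O(\omega^2\operatorname{Tr}M)]\,|\eta|+\tilde O(\omega\Lambda).\end{aligned}\tag{3.12}$$

**Proof.** Let $y$ be a standard Gaussian vector independent of $\xi$, and put $k=u^Tw$. Every computed $g$ satisfies $g^Ty'\le F(y')$ for all $y'$, so regularity gives $|k|\lesssim\Lambda$. For $0\le t\le\omega$, the density of $(I-tuw^T)y$ relative to the standard Gaussian law is
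$$\rho_t(y)=(1+sk)\exp\big[-s(u^Ty)(w^Ty)-\tfrac12s^2|u|^2(w^Ty)^2\big],\qquad s=\frac t{1-tk}.\tag{3.13}$$

(i) The value $\Phi$ is convex and nondecreasing in $\sigma$. The increase of $\sigma$ thus raises it by an amount between $0$ and
$$\sigma\gamma\operatorname{Tr}B\le\sigma(\omega\|B\|_F^2/4+\gamma^2n/\omega).$$
The function $\phi(t)=\mathrm E_yG(y-tuw^Ty)$ is convex, with $\phi'(0)=-u^TBw$. This gives the lower bound in (3.9).

For the upper bound we may assume that $G$ is smooth. A change of variables yields
$$\phi''(t)\le2\,\mathrm E_y[(w^Ty)^2\rho_t(y)\,u^T\nabla^2G(y)u].$$
Let $\Pi$ be the orthogonal projection on the span of $u$ and $w$. Separating $|\Pi y|\le Z$ from $|\Pi y|>Z$, we find
$$(w^Ty)^2\rho_t(y)\le\tilde O(n)+n^{-10}\exp(|\Pi y|^2/8).$$
One integration by parts shows that $\mathrm E[\exp(|\Pi y|^2/8)\,u^T\nabla^2Gu]=O(1)$. Since $u^T\nabla^2Gu\ge0$, it follows that $\phi''\le\tilde O(n)\,u^TBu+O(n^{-10})$. As $\omega n\le\Lambda n^{-1/16}$, the second order term costs at most $\omega\Lambda u^TBu/2$. This proves (3.9).

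(ii) From (2.3),
$$|v_+|^2=|v|^2-2\omega(u^Tv)(\xi^Tv)-(2\omega\Lambda-\omega^2|w|^2)(u^Tv)^2.$$
The middle term has mean $-2\omega v^TBv\le0$, and the last term is nonpositive. The identity in (3.10) follows from $\zeta_+=(I-\omega uw^T)^{-1}\zeta$.

(iii) Put $r=\ln n$. If $1\le\chi\le n^2$, Hölder's inequality gives
$$|\mathrm E\chi Q|\le O(1)\,\mathrm E\chi\ \|Q\|_{L^r}.\tag{3.14}$$
So it suffices to estimate density ratios in $L^r$. The increase of $\sigma$ has a density ratio whose logarithm is a quadratic polynomial of $L^2$ norm $O(\gamma\sqrt n)$. It changes $\psi$ by a factor $1+\tilde O(\gamma\sqrt n)$.

Similarly, $\ln\rho_\omega$ is a quadratic polynomial of $L^2$ norm $\tilde O(\omega\sqrt n)$. Put $X=(u^Ty)(w^Ty)$. Taylor's formula and the moment bound for polynomials give, uniformly in $\xi$,
$$\rho_\omega=1+\omega(k-X)+\omega^2(k^2-2kX)+\tfrac12\omega^2(w^Ty)^2[(u^Ty)^2-|u|^2]+\mathrm{rem},$$
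with $\|\mathrm{rem}\|_{L^r}\lesssim\omega^3n^{3/2}$. We average over $\xi$ first and then take $L^2$ norms in $y$.

The term $\omega(k-X)$ averages to a centered quadratic form with matrix $-\omega(B+\Lambda M)$. By (3.8), its norm is $O(\omega\sqrt{\Lambda D})$.

The matrix $\mathrm E[kuw^T]$ has trace $\mathrm Ek^2\lesssim\Lambda^2$. By Bessel's inequality its Frobenius norm is $\tilde O(\Lambda^2)$. The next term therefore has norm $\tilde O(\omega^2\Lambda^2)$.

For the quartic term, take an independent copy $(\bar u,\bar w)$ of $(u,w)$. By Wick's formula, the squared norm of $\mathrm E_\xi\{(w^Ty)^2[(u^Ty)^2-|u|^2]\}$ is the expectation of a sum of products of inner products. The sum runs over the pairings of $u,u,\bar u,\bar u,w,w,\bar w,\bar w$ in which neither $u$ nor $\bar u$ is paired with itself.

By regularity, an inner product of $u$ or $\bar u$ with $w$ or $\bar w$ is $\tilde O(\Lambda)$. Inner products among $w,\bar w$ are $O(n)$. Each pairing therefore contributes $\tilde O(n^2(u^T\bar u)^2+\Lambda^4)$. Since $\mathrm E(u^T\bar u)^2=\|M\|_F^2$, the quartic term has norm $\tilde O(\omega^2n\|M\|_F+\omega^2\Lambda^2)$.

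We have $\omega n\le\Lambda$ and $\Lambda^2\le\omega n^{3/2}$. The moment bound for polynomials and (3.14) now give (3.11).

(iv) We have $\zeta_+=\zeta+su\,w^T\zeta$, where $s=\omega/(1-\omega k)$ and $|w^T\zeta|\le Z|\zeta|+\Lambda|u^T\zeta|$. Expanding the square and taking the root gives
$$|\zeta_+|\le[1+\tilde O(\omega^2|u|^2)]\,|\zeta|+\tilde O(\omega\Lambda|u^T\zeta|).$$
The same holds for $\eta$. Since $|t|\le2-t$ for $t\le1$, we have $\mathrm E|u^T\zeta|=O(\psi)$.

By sublinearity, both computed vectors $g$ satisfy $F(q)-2\sigma Z-1\le g^Tq\le F(q)$ for a regular sample. Hence $|u^T\eta|\lesssim1$. This proves (3.12). □

**Lemma 6.** *Assume (3.7). With probability $1-O(1/Z)$, at the end of Step 3 of Algorithm 1,*
$$\Phi\le1/4,\qquad\sigma\ge Z^8,\qquad|\zeta|\le Z^7R,\qquad|\eta|\le Z^7R.$$

**Proof.** Stop the process immediately after the first update at which one of the following occurs:

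(a) $\omega\sum D>1$, the sum being over all updates so far;

(b) $\|W\|>2$;

(c) $\omega\sum\sqrt{\Lambda D}>n^{-1/64}$, the sum being over the current series;

(d) $|\zeta|>Z^7R$.

Lemmas 3 and 5 apply to every step of the stopped process. One update cannot carry any of these four quantities beyond twice its threshold. We show that each event is unlikely.

*Event (a).* By (3.9) and (3.10), one update changes the expected energy by at most $-\omega D/2+\sigma\gamma^2n/\omega$. Both $b\theta n\ln n$ and $bm\gamma^2n/\omega$ are $\tilde O(n^{-\delta})$. Together with (3.4), this gives at every stage
$$\mathrm E\Big[\mathcal E+\frac\omega2\sum D\Big]\le34Z^{-2}.\tag{3.15}$$
Thus both (a) and a final value $\Phi>1/4$ have probability $O(Z^{-2})$.

By (3.8), $(\operatorname{Tr}M)^2\le4nD/\Lambda$. The Cauchy inequality shows that the stopped process always satisfies
$$\omega^2\sum\operatorname{Tr}M\le\omega\,(8\omega bm\,n/\Lambda)^{1/2}=O(n^{-\delta/2}).\tag{3.16}$$

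*Event (b).* Put $d=Wu$ and $d'=W\xi$. Since $\omega|w|^2\le\Lambda$ for regular samples, the matrix $H=WW^T$ satisfies
$$H_+-H\preceq X:=-\omega(dd'^T+d'd^T)-\omega\Lambda dd^T.$$
As $B\succeq0$, we have $\mathrm EX\preceq-\omega\Lambda\,\mathrm E\,dd^T$. Let $Y_j$ be the martingale formed by summing $X-\mathrm EX$, and let $S_j$ be the sum of the conditional means of $dd^T$. Allowing for the suppressed errors,
$$H_j+\omega\Lambda S_j\preceq2I+Y_j.$$
As long as $\lambda_{\max}(Y_j)<1$, we therefore have $\|W\|<2$ and $\|S_j\|\le3/(\omega\Lambda)$. One further update adds $O(1)$ to $\|S_j\|$.

Moreover, $\|X\|\lesssim\omega\sqrt n$ and $X^2\preceq O(\omega^2)(n\,dd^T+|u|^2d'd'^T)$. Truncating $\xi$ in each fixed direction gives $\|\mathrm E|u|^2d'd'^T\|\lesssim\operatorname{Tr}M$. Up to and including the first time when $\lambda_{\max}(Y_j)\ge1$, the predictable variation thus has norm
$$\tilde O\Big(\omega n/\Lambda+\omega^2\sum\operatorname{Tr}M\Big)=\tilde O(n^{-\delta/2}).$$
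By the matrix Freedman inequality, (b) has probability less than $1/Z$.

*Event (c) and the growth of $\sigma$.* Consider one series, and let $\Phi_j$ be the smoothed value after $j$ updates. Let $\Xi$ be either of the random quantities
$$\sigma\omega\,u^TBw,\qquad\sigma\omega\big(\tfrac14\|B\|_F^2-u^TB\xi-\tfrac\Lambda2u^TBu\big).$$
Their conditional means are $\sigma\omega D$ and at most $-\omega D/2$, respectively. By regularity, $|\Xi|\lesssim\omega\Lambda$ and $\mathrm E\,\Xi^2\lesssim\omega^2\Lambda D$. Since $\Theta\omega\Lambda=n^{-1/16+2\delta}$, it follows that
$$\mathrm E\exp(\Theta\Xi)\le\exp[\Theta(\mathrm E\,\Xi+\omega D/4)].$$
Apply the maximal inequality for nonnegative supermartingales and (3.9), noting that $m\gamma^2n/\omega\lesssim1/b$ and $1/\Theta\le1/b$. Except with probability $2\exp(-Z)$, for all $j$ in the series,
$$\frac\omega4\sum_{i\le j}D_i-\tilde O(1/b)\le\Phi_0-\Phi_j\le\tilde O\Big(\omega\sum_{i\le j}D_i+1/b\Big).\tag{3.17}$$

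The sampled values of $F$ are conditionally subgaussian with constant $2\sigma$. The conditional mean of $F_i$ differs from $\Phi_{i-1}$ by $\tilde O(\gamma\sqrt n)$. Hence, except with probability $n^{-5}$, for all $j$,
$$\Big|\sum_{i\le j}(\hat F-F_i)-\sum_{i<j}(\Phi_0-\Phi_i)\Big|\le\tilde O(\sqrt m)\le\Theta/2.\tag{3.18}$$

Suppose that (3.17) and (3.18) hold in every series. If update $j$ is performed, the test did not end the series after update $j-1$. Since $m/b=O(n^{11/16})$, we obtain
$$\omega\sum_{i\le j-2}(j-1-i)D_i\le12\Theta.$$
Use the Cauchy inequality with the weights $j-1-i$, and bound the last two terms by (3.8). This gives
$$\omega\sum_{i\le j}\sqrt{\Lambda D_i}\lesssim(\omega\Lambda\Theta)^{1/2}+\omega\Lambda\lesssim n^{-1/32+\delta}.$$
So (c) does not occur.

If the test ends a series before $m$ updates, (3.18) gives $\Phi_0-\Phi_i\ge\Theta/(2m)$ for some $i$. By (3.17), this series satisfies $\Theta/m\lesssim\omega\sum D$. The total of $\omega D$ is at most $2$, so there are only $\tilde O(m/\Theta)=\tilde O(n^{9/16})$ such series. This is fewer than $b/2$. If the process is not stopped, at least $bm/2$ updates are performed, and $\sigma\ge Z^8$.

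*Event (d).* Let $\psi^{(l)}$ be the value of $\psi$ at the end of the $l$-th run of Procedure A, with $\psi^{(l)}=0$ if that run is not reached. Every computed $g$ satisfies $2-g^Tz\ge0$. By (3.5) and Lemma 2, this run increases $\mathrm E\,v^T\zeta$ by at least
$$(R/b)\,[\lambda_0\mathrm E\psi^{(l)}-3\lambda_1].$$
The updates leave $v^T\zeta$ unchanged. Its initial value is $0$, and its final mean is at most $2Z^7R$ by (3.15). Therefore
$$\sum_{l=1}^b\mathrm E\psi^{(l)}\lesssim b.\tag{3.19}$$

We use the following elementary fact. Suppose that $X_j\ge0$ and $\mathrm E[X_j\mid\text{past}]\le(1+\alpha_j)X_{j-1}+\beta_j$, where $\alpha_j,\beta_j\ge0$ are predictable and $\prod(1+\alpha_j)\le2$. Then $\mathrm EX_j\le2(X_0+\sum_{i\le j}\mathrm E\beta_i)$. This follows on dividing $X_j$ by the partial products.

Within one series, the factors in (3.11) have product at most $2$. This is due to the stopping rule (c) and to the bounds
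$$m\omega^3n^{3/2}=O(n^{-\delta}),\qquad m\gamma\sqrt n\lesssim n^{-1/8}.$$
By (3.19), the sum of $\mathrm E\psi$ over all updates is then $\tilde O(bm)$.

By (3.16), the factors in (3.12) have product at most $2$ over the whole process. Consequently the final $\zeta$ satisfies
$$\mathrm E|\zeta|\le2|z|+\tilde O(\omega\Lambda bm)\le2Z^6R+\tilde O(n^{-\delta}R)\le3Z^6R.$$
Thus (d) has probability at most $3/Z$.

Finally, by (3.5) and (3.15), the expected displacements of $\eta$ in all runs of Procedure A sum to at most $R$. The same argument gives $\mathrm E|\eta|\le3R$. Markov's inequality completes the proof. □

**Theorem 1.** *For every $0<\delta\le10^{-3}$ there are $\kappa>0$, $C$ and $N_0$ with the following property. Let $N\ge N_0$, and let the convex function $f$, its subgradient rule and the data $x_1,\varrho,V$ be as in Section 1. Then for every $k\ge1$, with probability at least $1-CkN^{-\kappa}$, Algorithm 1 completes $k$ iterations, and the first $N$ components $x_{k+1}$ of its basic point satisfy*
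$$f(x_{k+1})-f^*\le3V(31/32)^k.$$
*These iterations use at most $k(N+1)^{31/16+6\delta}$ evaluations.*

*In particular, if $\varepsilon\le1/2$ and $\ln(1/\varepsilon)\le N^{\kappa/2}$, accuracy $\varepsilon V$ is reached with probability $1-O(N^{-\kappa/2})$ in $O(N^{31/16+6\delta}\ln(1/\varepsilon))$ evaluations.*

**Proof.** Initially $\mathcal K-c$ contains the cylinder $\{|x|\le\varrho\}\times[-V,V]$. Hence $p(Wy)\le|y|/\sqrt n$. Also $e^Tc-f^*\le3V$ and $|W^{-1}(z^*-c)|\le\sqrt{10n}$. The initial triple is therefore admissible.

Suppose that an iteration starts from an admissible triple and that the conclusions of Lemmas 4 and 6 hold. The function $F^c$ is the gauge, about $c$, of
$$\mathcal K'=\{y\in\mathcal K\mid e^Ty\le e^Tc+\Gamma/32\}.$$
By (3.7), $f^*\le e^Ty\le f^*+31\Gamma/32$ on $\mathcal K'$.

Since $\Phi\le1/4$, the point $c+q+\sigma W\xi$ belongs to $\mathcal K'$ with probability at least $3/4$. Applying this to each halfspace containing $\mathcal K'$, we see that $\mathcal K'$ contains $c+q+\sigma Wy$ whenever $|y|\le1/2$. Thus $c+q$ is interior and $|\sigma W^Te|\le31\Gamma/32$.

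The gauge of $\mathcal K'$ about $c+q$, composed with $\sigma W$, has Lipschitz constant at most $2$ and Gaussian median at most $1$. Its mean is therefore at most $3$, and it dominates the gauge of $\mathcal K$. Finally,
$$|(\sigma W/3)^{-1}(z^*-c-q)|=3|\zeta-\eta|/\sigma\le6R/Z\le R.$$
So Step 4 produces an admissible triple.

It remains to check the limit on evaluations. In Step 1 and in the stopped process of Lemma 6, the expected number of gauge computations is
$$\tilde O(R/\sqrt\theta+bm)=\tilde O(n^{31/16+11\delta/2}).$$
Each costs $O(\ln(n+p(y)))$ evaluations. We have $p\le2F$, and the mean of $F$ at the trial points is $O(1)$ by (3.4) and (3.15). Hence the expected number of evaluations has the same $\tilde O$ bound. By Markov's inequality, the limit is exceeded with probability at most $1/Z$.

Each iteration thus preserves admissibility with conditional probability $1-O(1/Z)$. After $k$ such iterations,
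$$f(x_{k+1})\le e^Tc\le f^*+3V(31/32)^k.$$
A union bound over the iterations finishes the proof. □

## 4 Implementation

The method stores $W$, the vectors $c,q,v$, and a fixed number of work vectors and scalars. The sums in Procedure B are accumulated as they arise. Between events of Procedure A the motion is linear, so no differential equation has to be discretized. Each evaluation is accompanied by $O(N^2)$ operations. We assume exact real arithmetic and exact sampling from the Gaussian and one-dimensional distributions used.

The matrix serves only as a metric and cannot hide a bundle. If $W$ is replaced by $WU$ and $v$ by $U^Tv$, with $U$ orthogonal, the distribution of all later trial points is unchanged. So only $H=WW^T$ matters, and (2.3) is a correction of $H$ of rank at most two. The method is also invariant under affine changes of the variable $x$, provided that the initial $c$ and $W$ are transformed accordingly.

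The threshold $N_0$ supplied by the proof is very large. We report no numerical experiments and make no claim of practical efficiency. The restriction on $\ln(1/\varepsilon)$ comes from the union bound in Theorem 1. We do not know whether it can be removed, or what the smallest exponent attainable without a bundle is.
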